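# The Price of Staleness for Finding Collaborators in Asynchronous Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Collaboration-based personalized federated learning (Co-PFL) must discover which clients are similar while it trains their models. With asynchronous clients, both tasks run on stale information. We determine the resulting cost, up to logarithmic factors, for smooth nonconvex losses. Our cross-device model has independently sampled clients, exact loss and gradient evaluations, and no limit on population size, dimension or message length. The clients form $K$ unknown groups, within which gradients differ by at most $\rho$. A client makes $E$ evaluations per visit, the average staleness is at most $\tau$, and training alone to $\epsilon$-stationarity takes order $H$ steps. Suppose that $\rho/\epsilon$ lies between an inverse polynomial and an inverse polylogarithm, and that $E$ is at least polylogarithmic, at most $K/8$, and a logarithmic factor below $H$. Then $\tilde\Theta(KH/E+\tau H)$ rounds are necessary and sufficient for the next client to obtain an $\epsilon$-stationary model in one visit. If the groups are known, or if $\rho=0$, the answer is $\tilde\Theta((K+\tau)H/E)$. Finding approximately similar collaborators is thus nearly free without staleness, but it multiplies the cost of staleness by about $E$. Under constant staleness, $\tilde\Theta(H)$ server multicasts are necessary and sufficient to remove this penalty where it is present.**

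***Index Terms*—Personalized Federated Learning, Asynchronous Federated Learning, Collaboration, Lower Bounds**

## I. Introduction

In collaboration-based personalized federated learning (Co-PFL), each client borrows training effort from the clients that resemble it [2], [3]. A collaboration graph records who resembles whom. This graph is not given, so the server has to infer it from the updates that also drive training.

Liu et al. [1] carried Co-PFL to asynchronous clients. They argued that staleness damages graph estimation and model aggregation together, and they observed large accuracy drops in naive asynchronous variants. Their method, PACE, counters this with decayed buffer updates and multicasts of fresh models. Their work raises two questions that the analysis of a single algorithm cannot answer. Is the interaction between staleness and graph estimation unavoidable? If it is, how much multicasting removes it?

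We study these questions in a model with $K$ groups of similar clients, $E$ local evaluations per visit and staleness $\tau$. Let $H$ be the order of the number of gradient steps needed to train one model. If the graph is known, each group needs about $H/E$ successive visits, and about $K+\tau$ rounds separate two useful visits. Training then takes about $(K+\tau)H/E$ rounds, so local work reduces both terms. The difficult case is an unknown graph with $E\ll K$, where a client cannot even try one model from each group.

We show that the optimal number of rounds in this case is

$$\tilde\Theta\left(\frac{KH}{E}+\tau H\right).$$

Local work still reduces the first term, but it no longer offsets staleness. The result needs $\mathrm{polylog}\le E\le\min\{K/8,H/\mathrm{polylog}\}$ and a within-group dissimilarity between $\epsilon/\mathrm{poly}$ and $\epsilon/\mathrm{polylog}$. It is a worst-case statement over large populations and high dimensions, with exact evaluations and unrestricted messages.

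Within this model we make three contributions.

- We prove that every randomized algorithm needs $\tilde\Omega(\tau H)$ rounds in this regime unless it uses $\tilde\Omega(H)$ multicasts. The bound does not depend on how similarity is measured or how updates are weighted.
- We give a matching algorithm, TRACE (Tree Routing for Asynchronous Collaboration Estimation). It needs no separation between groups, no warm start and only a bound on the average staleness. Under bounded staleness, $\tilde O(H)$ multicasts bring it to the known-graph rate.
- We locate the source of the penalty. Up to logarithms, it disappears if the graph is known, if there is no staleness, if $E$ exceeds $K$ by a logarithmic factor, or if the clients of a group are exactly identical.

## II. Related Work

**Personalized Federated Learning.** FedAMP [2] and pFedGraph [3] infer collaboration weights from model similarity. IFCA [4] has each client evaluate every cluster model, and its analysis uses strong convexity, separation and a warm start. Sattler et al. [5] split clients recursively by their gradients. Werner et al. [6] treat nonconvex losses under a separation assumption, with clients evaluating one another's models. Even et al. [7] establish optimal sample complexity when dissimilarities are known, and [8], [9] adapt the weights during training. These analyses are synchronous, and those in [6]–[9] have a client take part throughout the training of its own model. Here a client must be served in a single visit that is too short to try all models.

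**Asynchronous Federated Learning.** For a single objective, the dependence on delays is well understood [12], [13], [15]. Arjevani and Shamir [16] show that local computation cannot replace communication when unrelated losses are averaged. Tyurin [14] shows that, at high accuracy, even very similar losses do not give the time complexity of identical ones. In both results the target is an average that no client holds alone. In our problem any member of a group can continue that group's training, and the obstacle is finding the group. CASA [10], EchoPFL [11] and PACE [1] combine asynchrony with learned similarity. PACE is the closest work. It states an $O(1/\sqrt T)$ rate and a staleness-dependent bound on graph error. We know of no earlier lower bound that separates known from unknown graphs through staleness.

**Techniques.** TRACE borrows the discarding of stale replies [13], the halving principle [17], bisection on function values [18] and exponentially shifted clustering [19]. The lower bound uses the rotated chain functions of Carmon et al. [20] and the smooth progress indicator of Arjevani et al. [21]. Its new ingredient amplifies a tiny client-specific perturbation until it diverts that client's local training.

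## III. Preliminary and Problem

### A. Co-PFL

Consider clients $1,\dots,n$ and a sampling distribution on them. The *mass* of a set of clients is its probability. Client $i$ has a local risk $F_i:\mathbb R^d\to\mathbb R$.

**Assumption 1.** *Each $\nabla F_i$ is $L$-Lipschitz, and $F_i(0)-\inf F_i\le\Delta$.*

The *collaboration graph* joins $i$ and $j$ when $\|\nabla F_i(\theta)-\nabla F_j(\theta)\|\le\rho$ for all $\theta$. For such a pair,

$$\big|[F_i(x)-F_i(y)]-[F_j(x)-F_j(y)]\big|\le\rho\|x-y\|.\tag{1}$$

**Assumption 2.** *The clients can be partitioned into at most $K$ cliques of this graph, called groups.*

Different groups may be arbitrarily close or far apart, and their masses are arbitrary.

### B. Asynchronous Protocol

In a *session*, an independently sampled client receives a message, makes at most $E$ adaptive *evaluations* $\theta\mapsto(F_i(\theta),\nabla F_i(\theta))$, and replies. Messages and memory are unrestricted, and client identities are visible.

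One session returns in each round $t=1,\dots,T$. Its message was composed after round $\max\{0,t-\tau_t\}$, where $\tau_t\ge1$ is its *staleness*. The schedule $(\tau_t)$ is fixed in advance, is unknown to the server, and has average at most an integer $\tau$.

A *multicast* sends a new message to all sessions in flight, which keep their remaining evaluation budgets. Multicasts are allowed only where we say so.

### C. Problem

After round $T$, one more client is sampled. This *test client* receives a message, makes at most $E$ evaluations and outputs $\theta$. An algorithm *solves* the problem if $\|\nabla F_i(\theta)\|\le\epsilon$ for the test client $i$ with probability at least $0.9$, for all $n$, $d$ and all instances satisfying Assumptions 1 and 2. Let $T^\star$ be the least $T$ for which this is possible under every admissible schedule. In the *known-graph* variant, each client is also told its group.

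We assume $H\ge3$. The letters $c,C$ denote sufficiently small and sufficiently large absolute constants. Tildes hide powers of $\Lambda$ and, when $\rho>0$, of $\log(2\epsilon/\rho)$.

TABLE I: Main notation.

| Notation | Definition |
|---|---|
| $K$; $\rho$ | number of groups; dissimilarity within a group |
| $E$; $\tau$ | evaluations per session; bound on average staleness |
| $T$; $B$ | number of rounds; number of multicasts |
| $H$; $\Lambda$ | $L\Delta/\epsilon^2$; $\ln(KH)$ |
| $\eta$ | step length $\epsilon/(8L)$ |

## IV. Method

Throughout this section, $C\Lambda^2\le E\le H$ and $\rho\le c\epsilon/\Lambda^3$.

### A. TRACE Overview

TRACE builds a decision tree one level at a time. Each finished node holds a rule by which a client, after evaluating its own risk, enters a child or leaves the tree. The *members* of a node are the clients routed to it.

**Workflow.** The server works in *phases*. In a phase of size $m$, it publishes the current tree and a task, waits for $m$ replies to that message, and discards older replies. A session routes its client to the current level and performs the task for the node it reaches.

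Fix a large absolute constant $A$ and put

$$w_h=(3/4)^h,\qquad m_h=\lceil A\Lambda/w_h\rceil,\qquad \bar m=\lceil100A\Lambda K\rceil .$$

Call a group *heavy* if its mass is at least $1/(100K)$. Let $\bar h=O(\Lambda)$ be the first $h$ with $w_h<1/(100K)$. A level $h<\bar h$ is of one of two kinds.

- It is *coarse* if $w_h\bar m>E/64$. Its phases have size $m_h$, and we set $\ell_h=1$.
- It is *fine* otherwise. Its phases have size $\bar m$, and we set $\ell_h=\lfloor E/4\rfloor$.

Let $\lambda_h=\ell_h\eta$, and let $N_h$ be the least power of two that is at least $64H/\ell_h$.

**Algorithm 1: TRACE workflow.**

```
Server:
  for level h = 0, ..., h̄ − 1:
    start a walk at the model 0 in every node of level h
    repeat N_h times:
      run a proposal phase, then a voting phase
      in each node that has not stalled:
        move with a popular candidate; if there is none, stall
    if h is coarse: run a proposal phase of size m̄ for the stalled nodes
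    give a bisection rule to each node that completed its walk
    give an election rule to each stalled node
Test client:
  follow the rules from the root
  output the evaluated point with the smallest gradient norm
```

**Principles.** The members of a node train one model for as long as enough of them agree. If agreement fails, their disagreement splits the node. If it lasts for $N_h$ moves, every member has met a move that barely lowered its risk, and that move splits the node. In both cases the mass bound shrinks by a constant factor. Long moves are used only at fine levels, where a client can afford to try every candidate in its node.

### B. Vote-Guided Model Update

Client $i$ *accepts* a move from $x$ to $y$ at level $h$ if

$$a_i(x,y):=\max\left\{\frac{F_i(x)-F_i(y)}{\lambda_h},\ \epsilon-\|\nabla F_i(y)\|\right\}\ge\frac\epsilon4.\tag{2}$$

Let $x$ be the current model of a node.

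**Coarse Levels.** A member proposes its gradient $g$ at $x$. Member $i$ gives $g$ the *score* $-\|\nabla F_i(x)-g\|$ and *supports* it if the score is at least $-\epsilon/8$. Moving with $g$ leads to $x-\eta g/\|g\|$, or to $x$ if $g=0$.

**Fine Levels.** A member takes up to $\ell_h$ normalized gradient steps of length $\eta$ from $x$, stopping early if its gradient norm is at most $\epsilon/2$. It proposes the endpoint $y$. The node keeps the first $\lfloor2w_h\bar m\rfloor$ candidates. Member $i$ gives $y$ the score $a_i(x,y)$ and supports it if the score is at least $\epsilon/4$. Moving with $y$ leads to $y$.

In a voting phase, each member reports all the candidates it supports. A candidate is *popular* if it is supported in at least a fraction $w_h/2$ of all sessions of the phase.

**Claim 1.** *Every move has length at most $\lambda_h$ and is accepted by all supporters of its candidate. Scores within a group differ by at most $\rho$. A proposer gives its own candidate the score $0$ at a coarse level, and at least $7\epsilon/16$ at a fine level.*

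*Proof.* The length bound is immediate, and with (1) it gives the statement on groups. For a unit vector $u$, smoothness gives

$$F_i(x)-F_i(x-\eta u)\ge\eta\big(\langle\nabla F_i(x),u\rangle-\epsilon/16\big).\tag{3}$$

Consider a supporter of $g$ at a coarse level. If $\|g\|\ge\epsilon/2$, then (3) makes the first term in (2) at least $5\epsilon/16$. Otherwise $\|\nabla F_i(y)\|\le\epsilon/2+\epsilon/8+L\eta=3\epsilon/4$. At a fine level, support is acceptance by definition. A fine proposer either stops early and scores at least $\epsilon/2$, or gains at least $7\epsilon\eta/16$ in each of $\ell_h$ steps. □

### C. Group-Preserving Routing

**Bisection Rule.** Suppose a node completes a walk $x_0,\dots,x_N$, where $N=N_h=2^J$. The *gain* of client $i$ on an interval is

$$\gamma_i[a,b]=\frac{F_i(x_a)-F_i(x_b)}{(b-a)\lambda_h}.$$

By Assumption 1, $\gamma_i[0,N]\le\epsilon/8$. The server divides $[\epsilon/8,\epsilon/4)$ into $J$ equal consecutive parts and draws a threshold $\zeta_j$ uniformly from the $j$th part.

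A client starts with $[0,N]$. At step $j$ it keeps the left half if that half has gain at most $\zeta_j$, and keeps the right half otherwise. The gain of an interval is the mean of the gains of its halves, so by induction the kept half has gain at most $\zeta_j$. The client thus ends at one move $[k,k+1]$ with gain below $\epsilon/4$. It leaves the tree if $\|\nabla F_i(x_{k+1})\|\le3\epsilon/4$, and enters child $k$ otherwise.

**Election Rule.** A stalled node has a *final list* of candidates. At a coarse level this list comes from the extra proposal phase. At a fine level it is the list on which the node stalled. The server gives each candidate an independent exponential *shift* with mean $\beta=\epsilon/(32A\Lambda)$.

A client selects the candidate that maximizes its score plus the shift. It enters that candidate's child if the unshifted score is at least $-\epsilon/16$ (coarse) or $\epsilon/4$ (fine). Otherwise, or if the list is empty, it leaves the tree.

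**Claim 2.** *With probability at least $0.99$, the following hold. Every node at a level $h\le\bar h$ has mass at most $w_h$. Every shift is at most $\epsilon/32$. The final list of each stalled node has a candidate from every heavy group contained in that node.*

*Proof.* The schedule alone determines which sessions a phase uses, so their clients are independent of earlier phases. Every phase at level $h$ has size at least $A\Lambda/w_h$. Consider these events.

1. A candidate put to a vote is popular if its supporters have mass above $3w_h/4$, and is not popular if they have mass below $w_h/4$.
2. A proposal phase of size $\bar m$ samples each heavy group. It gives at most $2w_h\bar m$ candidates to each node of mass at most $w_h$.
3. At a coarse node, if a ball of radius $\epsilon/16$ contains the current gradients of members of mass above $3w_h/4$, then some candidate lies in such a ball.
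4. Each shift is at most $\epsilon/32$.

Given the past, each instance of these events fails with probability at most $e^{-A\Lambda/24}$, by Chernoff bounds and the exponential tail. At most $\bar m$ nodes per level complete a walk, and election children correspond to candidates. There are therefore at most $A(KH)^{O(1)}$ instances, and for large $A$ they all hold with probability at least $0.99$.

We bound the masses by induction on $h$. A member of bisection child $k$ does not accept move $k$. By event 1 and Claim 1, members of mass at least $w_h/4$ do accept it. The child therefore has mass at most $3w_h/4$.

A fine election child consists of supporters of an unpopular candidate, so event 1 gives the same bound. The gradients of a coarse election child lie in a ball of radius $\epsilon/16$. If their mass exceeded $3w_h/4$, events 3 and 1 would have produced a popular candidate, and the node would not have stalled.

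Given the mass bound, event 2 shows that no list is truncated and yields the last assertion. □

A group is *cut* if it is contained in a node and two of its members keep different halves, or select different candidates, in that node's rule.

**Claim 3.** *Each group is cut with probability $O(\Lambda^3\rho/\epsilon)$.*

*Proof.* Suppose the group is still together at step $j$ of a bisection. By (1), its gains on the left half lie in an interval of length $\rho$. The fresh threshold $\zeta_j$ falls there with probability at most $8J\rho/\epsilon$. The whole bisection cuts the group with probability at most $8J^2\rho/\epsilon$.

For an election, fix one member of the group. A shift $\xi$ satisfies $\Pr[\xi>u+2\rho]\ge e^{-2\rho/\beta}\Pr[\xi\ge u]$ for every real $u$. Apply this to each candidate, conditionally on the other shifts, and sum. With probability at least $e^{-2\rho/\beta}$, the member's winner leads by more than $2\rho$. By Claim 1 the whole group then selects it.

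Each level thus contributes $O(\Lambda^2\rho/\epsilon)$, and there are $O(\Lambda)$ levels. □

### D. Analysis

**Round Complexity.** The following theorem is proved in Appendix A.

**Theorem 1.** *Let $C\Lambda^2\le E\le H$ and $0\le\rho\le c\epsilon/\Lambda^3$.*

*(i) TRACE solves the problem in $O(\Lambda^2KH/E+\Lambda\tau H)$ rounds.*

*(ii) If $E\ge C\Lambda K$, or $\rho=0$, or the graph is known, then $O(\Lambda^3(K+\tau)H/E)$ rounds suffice.*

*(iii) If $\tau_t\le\tau$ for all $t$, then $O(\Lambda^2(K+\tau)H/E)$ rounds and $O(\Lambda H)$ multicasts suffice.*

**Local and Communication Cost.** A bisection uses $O(\Lambda)$ evaluations, a coarse election uses one, and a fine election uses at most $1+2w_h\bar m$. Over the fine levels, $\sum_h2w_h\bar m\le E/8$. A complete route therefore costs $O(\Lambda^2)+E/8\le E/2$ evaluations. A proposal or vote costs at most $E/4$, so every session respects its budget. A message contains the tree, which holds polynomially many vectors.

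## V. Optimality

### A. Lower Bounds

Our main result shows that the term $\tau H$ cannot be removed.

**Theorem 2.** *Let $0<\rho\le\epsilon$ and $K\ge8E$. If a randomized algorithm with $T$ rounds and at most $B$ multicasts solves the problem under the schedule $\tau_t\equiv\tau$, then*

$$\left\lceil\frac T\tau\right\rceil+B+E\ \ge\ \frac{cH}{\log(2\epsilon/\rho)}.\tag{4}$$

In the hard instance, all clients share a descent path of order $H$ steps, divided into layers of $O(\log(2\epsilon/\rho))$ steps. At the start of a layer, each client sees the next direction with a slight tilt of its own, which we call its *watermark*. It cannot separate the watermark from the shared direction. The watermark doubles at each step. At the end of the layer it sends the client onto a private path that helps only its own group.

Sessions that cannot see each other therefore advance the shared path by only one layer, however many steps they take. The private paths do not help the test client either, since each evaluation tests its membership in at most two groups. The complete proof is in Appendices B and C.

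The same construction gives the benchmark, by standard depth and counting arguments [15], [20].

**Theorem 3.** *Let $E\le cH$. Without multicasts, $\Omega((K+\tau)H/E)$ rounds are necessary, even if the graph is known and $\rho=0$.*

### B. Main Results

**Corollary 1.** *Let $0<\rho\le c\epsilon/\Lambda^3$ and $C\Lambda^2\le E\le\min\{K/8,\ cH/\log(2\epsilon/\rho)\}$. Then*

$$c\left(\frac{KH}E+\frac{\tau H}{\log(2\epsilon/\rho)}\right)\le T^\star\le C\left(\frac{\Lambda^2KH}{E}+\Lambda\tau H\right).$$

*Proof.* Combine Theorem 1(i), Theorem 2 with $B=0$, and Theorem 3. □

TABLE II: Optimal rounds without multicasts, for $C\Lambda^2\le E\le cH$ and $\rho\le c\epsilon/\Lambda^3$.

| Setting | Rounds |
|---|---|
| Known graph | $\tilde\Theta(KH/E+\tau H/E)$ |
| Unknown graph, $\rho=0$ | $\tilde\Theta(KH/E+\tau H/E)$ |
| Unknown graph, $E\ge C\Lambda K$ | $\tilde\Theta(KH/E+\tau H/E)$ |
| Unknown graph, conditions of Corollary 1 | $\tilde\Theta(KH/E+\tau H)$ |

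Under the conditions of Corollary 1, and up to logarithms, three conclusions follow.

*1) Tolerance to staleness:* With a known graph, staleness is harmless up to $\tau=K$. With an unknown graph, it is harmless only up to $\tau=K/E$. For $\tau\ge K$, not knowing the graph costs a factor $E$.

*2) Exact versus approximate similarity:* The bound (4) depends only logarithmically on $\rho$. For example, take $K=\tau=H$ and $E=\sqrt H$. The complexity is $\tilde\Theta(H^{3/2})$ at $\rho=0$ and $\tilde\Theta(H^2)$ at $\rho=\epsilon H^{-100}$.

*3) Multicast:* Under constant staleness, any algorithm with $T\le c\tau H/\log(2\epsilon/\rho)$ needs $\tilde\Omega(H)$ multicasts. By Theorem 1(iii), $\tilde O(H)$ multicasts attain the known-graph rate. No passive weighting rule can replace the active refreshes proposed in [1].

### C. Scope

The lower bound uses a population of order $TE$ and a polynomially large dimension. It concerns cross-device federations and does not contradict the 100-client experiments of [1]. The upper bound does not cover noisy evaluations, bounded message length or $\rho$ of order $\epsilon$. For an unknown graph with $\rho>0$, the window $K/8<E<C\Lambda K$ remains open. We report no experiments.

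## VI. Conclusion

In the cross-device model studied here, staleness and an unknown collaboration graph interact in a way that no algorithm avoids. When similarity is close but inexact and a client cannot try every group's model, the staleness term grows from $\tau H/E$ to $\tau H$, up to logarithms. TRACE attains this rate. Under constant staleness, about one multicast per gradient step of training removes the penalty.

## Appendix

### A. Proof of Theorem 1

**Correctness.** Assume the event of Claim 2, and take a heavy group that is never cut. Suppose it is contained in a node.

In an election, the final list has a candidate from the group. By Claim 1 and the bound on shifts, every member gives the common winner a score of at least $-\rho-\epsilon/32$ (coarse) or $7\epsilon/16-\rho-\epsilon/32$ (fine). The whole group therefore enters one child.

In a bisection, all members reach the same move and evaluate its endpoint. Either they all enter one child, or one of them has gradient norm at most $3\epsilon/4$ there. In the second case, every member has evaluated a point where its gradient norm is at most $\epsilon$.

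The group cannot be contained in a node of level $\bar h$, because its mass exceeds $w_{\bar h}$. The second case therefore occurs at some level. Groups that are not heavy have total mass at most $0.01$. By Claims 2 and 3, the test client fails with probability at most $0.03$.

**Part (i).** Call a session *short* if $\tau_t\le2\tau$. At least $T/2$ sessions are short. A phase discards at most $2\tau$ short sessions, since each of them returns within $2\tau$ rounds of the start of the phase. All phases thus finish once $T\ge2\sum(m+2\tau)$, where the sum runs over the phase sizes $m$.

A coarse level has $O(H)$ phases of size $m_h$ and one of size $\bar m$. The coarse sizes $m_h$ grow geometrically and sum to $O(\Lambda\bar m/E)=O(\Lambda^2K/E)$. A fine level has $O(H/E)$ phases of size $\bar m$. Since $E\le H$, the total is

$$\underbrace{O(\Lambda^2KH/E+\Lambda\tau H)}_{\text{coarse}}+\underbrace{O\big(\Lambda(\Lambda K+\tau)H/E\big)}_{\text{fine}}.\tag{5}$$

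**Part (ii).** If $E\ge64\bar m$, there are no coarse levels and (5) gives the bound.

If $\rho=0$, treat every level as fine, with $\ell_h=\lfloor E/(4\bar h)\rfloor$, no truncation and duplicate candidates merged. A client now supports, and in an election selects, only the candidate equal to its own endpoint. It leaves an election if there is none. This costs at most $\ell_h$ evaluations per level, so the budget is respected. Supporters accept the move by Claim 1, election children consist of supporters of unpopular candidates, and no group is cut. The proofs of Claim 2 and of correctness therefore apply. There are $O(\Lambda^2H/E)$ phases of size $\bar m$.

If the graph is known, keep one model per group. In each phase of size $\bar m$, one sampled member of each group continues that model for up to $E$ normalized steps. The model is frozen once that member sees a gradient norm of at most $\epsilon/2$, and it is then $\epsilon$-stationary for the whole group. By (3), each step lowers every member's risk by at least $\eta\epsilon/4$, so there are at most $32H$ steps. With probability at least $0.99$, all heavy groups appear in each of $O(H/E)$ phases, and their models are frozen by the end.

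**Part (iii).** Start each coarse phase with a multicast. If the phase has size $m$, let it last $\max\{m,\lceil8\tau/E\rceil\}$ rounds and use its first $m$ replies. After each multicast, a client extends its route if needed and performs the new task, which takes one evaluation. Every reply in a coarse phase is then current.

A session sees at most $E/8+1$ multicasts and routes through each level once, so it stays within budget. The term $\Lambda\tau H$ in (5) becomes $O(\Lambda\tau H/E)$. There are $O(\Lambda H)$ coarse phases. □

### B. The Hard Functions

Notation introduced from here on is local to Appendices B and C. All implied constants are absolute.

For $u<v$, fix a smooth function $\sigma_{u,v}$ that is $0$ on $(-\infty,u]$, is $1$ on $[v,\infty)$ and has positive derivative in between. Fix a smooth, odd, nondecreasing $\phi$ with $\phi(s)=s$ on $[-6,6]$ and $\phi(s)=7$ for $s\ge8$.

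Let $M$ be a multiple of an integer $q\ge1$. A point $x\in\mathbb R^D$ consists of *blocks* $(a_t,b_t)\in\mathbb R\times\mathbb R^n$ for $1\le t\le M$, and *private paths* $v_j\in\mathbb R^M$ for $1\le j\le n$. *Layer* $s$ consists of the blocks with $(s-1)q<t\le sq$. For the $k$th block of a layer, put $\alpha_t=2^{k-q}/10$. Define

$$\kappa_{t,j}=\sigma_{1/2,3/4}\!\left(\frac{b_{t,j}^2}{\|b_t\|^2+\alpha_t^2/20}\right),\qquad \delta_{t,j}=2\alpha_t^2\,\phi\!\left(\frac{b_{t,j}}{2\alpha_t}\right),\qquad y_t=a_t+\sum_j\kappa_{t,j}\delta_{t,j},$$

with $y_0=5$ and $\kappa_{0,j}=0$. The factor $\kappa_{t,j}$ detects watermark $j$ in block $t$. We have $|\delta_{t,j}|\le0.14$, and $\delta_{t,j}=\alpha_tb_{t,j}$ when $|b_{t,j}|\le12\alpha_t$.

For $0\le t<M$, the factor

$$\pi_t=\sigma_{3,4}(y_t)\Big[1-\sigma_{1/2,3/4}\Big(\sum_{r>t}\sigma_{2,3}(y_r)^2\Big)\Big]$$

selects the last active block. For a client $i$ and a set $S\ni i$, the link out of block $t$ is

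$$\Gamma_t=\begin{cases}\phi\big(a_{t+1}+\sum_j\kappa_{t,j}\delta_{t+1,j}\big),&q\nmid t,\\[2pt]\big(1-\sum_{j\in S}\kappa_{t,j}\big)\,\phi(a_{t+1}+\delta_{t+1,i})+\sum_{j\in S}\kappa_{t,j}\,\phi(v_{j,1}),&q\mid t.\end{cases}$$

For the private paths, let $z_j=\sum_l\sigma_{1/2,1}(v_{j,l})^2$ and $z=\sum_jz_j$, and put

$$P_j=\sum_{l<M}\sigma_{1,2}(v_{j,l})\big(7+\phi(v_{j,l+1})\big),\qquad\nu_j=\sigma_{1/2,3/4}\!\left(\frac{z_j}{z+1/20}\right).$$

Finally, for an absolute constant $C_0$ chosen in Lemma 2, let

$$G_{i,S}=-C_0\sum_{t=1}^M\sigma_{1,5}(y_t)-\sum_{t=0}^{M-1}\pi_t\Gamma_t-\sum_{j\in S}\nu_jP_j.\tag{6}$$

A point *touches* client $j$ if it lies in the closed support of $\nu_j$, or of $\pi_t\kappa_{t,j}$ for some $t$.

**Lemma 1.** *(Regularity)*

*(a) $|G_{i,S}|=O(M)$, $\|\nabla G_{i,S}\|=O(\sqrt M)$ and $\|\nabla^2G_{i,S}\|=O(1)$. The middle sum in (6) has gradient norm at most an absolute constant $C_1$ that does not depend on $C_0$.*

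*(b) For $i,i'\in S$, $\|\nabla G_{i,S}-\nabla G_{i',S}\|=O(2^{-q})$.*

*(c) A point $x$ touches at most two clients. If $S$ and $S'$ contain $i$ and the same touched clients, then $G_{i,S}=G_{i,S'}$ near $x$.*

*Proof.* The ratio in $\kappa_{t,j}$ can reach $1/2$ for only one $j$. So for fixed $t$, these functions have disjoint closed supports. The same holds for the $\nu_j$. It also holds for the $\pi_t$, because $y_r\ge3$ makes $\pi_t$ vanish nearby for every $t<r$. This proves (c), and lets us bound each of these sums one term at a time.

Both $\kappa_{t,j}$ and $\delta_{t,j}/\alpha_t^2$ are functions of $b_t/\alpha_t$ with bounded value, gradient and Hessian. Hence $\sum_j\kappa_{t,j}\delta_{t,j}$ has gradient $O(\alpha_t)$ and Hessian $O(1)$. So does $\sum_j\kappa_{t,j}\delta_{t+1,j}$ when $q\nmid t$, since then $\alpha_{t+1}=2\alpha_t$. When $q\mid t$ and $t>0$, we have $\alpha_t=1/10$. Every $\Gamma_t$ therefore has bounded value, gradient and Hessian.

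As a function of $y$, the sum $Z=\sum_{r>t}\sigma_{2,3}(y_r)^2$ has gradient $O(\sqrt Z)$ and bounded Hessian, and $Z\le3/4$ on the support of $\pi_t$. Each $y_r$ depends only on block $r$. It follows that $\pi_t$ has bounded gradient and Hessian in $x$, and so does the middle sum. The first sum has gradient $O(\sqrt M)$ and a bounded block-diagonal Hessian.

For the last sum, $0\le P_j\le14z_j\le14M$ and $\|\nabla P_j\|=O(\sqrt{z_j})$, and $\nabla^2P_j$ is tridiagonal with bounded entries. The functions $z_j$ and $z$ have gradient $O(\sqrt z)$ and bounded Hessian. This gives $\|\nabla\nu_j\|=O((1+z)^{-1/2})$ and $\|\nabla^2\nu_j\|=O((1+z)^{-1})$. The product rule completes (a).

For (b), only the factor $\phi(a_{t+1}+\delta_{t+1,i})$ with $q\mid t$ depends on $i$. Changing $i$ changes its value and gradient by $O(\alpha_1)$, and its multiplier has bounded value and gradient. □

**Lemma 2.** *(No early stationary point) If $a_M\le1$ and $v_{i,M}\le1$, then $G_{i,\{i\}}(x)+\|x\|^2/40$ has gradient norm at least $1/40$ at $x$.*

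*Proof.* Write $G=G_{i,\{i\}}$, and choose $C_0$ so that $C_0\sigma_{1,5}'\ge C_1+1$ on $[2,4]$. We find a large partial derivative of the regularized function.

If some $y_t\in[2,4]$, the derivative in $a_t$ is at most $-1+4.14/20$.

If $v_{j,l}\ge1/2$ for some $j\ne i$, the derivative in $v_{j,l}$ is at least $1/40$. Indeed, $G$ depends on this coordinate only through $-\nu_iP_i$, which is nondecreasing in it.

Assume that neither case occurs. Then $\nu_iP_i=P_i$ near $x$, since $P_i\ne0$ forces $z=z_i\ge1$. It now suffices to find a coordinate $\xi\le2.14$ with

$$\partial G/\partial\xi\le-\tfrac12\phi'(\xi+e)\quad\text{for some }|e|\le0.14.\tag{7}$$

The regularized derivative is then at most $-1/2+0.107$ if $\xi\ge-5$, and at most $-1/4$ if $\xi<-5$.

If some $v_{i,l}\ge2$, take the last such $l$. Then $l<M$, and $\xi=v_{i,l+1}$ satisfies (7).

Otherwise, let $t\ge0$ be the last index with $y_t>4$. Then $t<M$, and $y_r<2$ for $r>t$. Near $x$ we have $\pi_t=1$, and all other $\pi_r$ vanish. The first sum in (6) contributes a nonpositive derivative in $a_{t+1}$. If $q\nmid t$ or $\kappa_{t,i}\le1/2$, then $\xi=a_{t+1}$ satisfies (7). In the remaining case $\xi=v_{i,1}$ does. □

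Fix a client $i^*$. Let $V_s$ be the coordinate subspace of the first $s$ layers, all paths $v_j$ with $j\ne i^*$, and the coordinates $v_{i^*,l}$ with $l\le s$. Let $u_{t,i}$ be the vector with $a_t=1$, $b_{t,i}=\alpha_t$ and all other entries zero. Put

$$W_{s,i}=V_s+\operatorname{span}\{u_{t,i}:t\text{ in layer }s+1\}\subseteq V_{s+1}.$$

Let $\omega=\alpha_1/100$, and write $\Pi_Y$ for the orthogonal projection onto $Y$.

**Lemma 3.** *(One layer at a time) Let $0\le s<M/q$.*

*(a) If $\operatorname{dist}(x,V_s)<\omega$, then $G_{i^*,\{i^*\}}(x)=G_{i^*,\{i^*\}}(\Pi_{V_{s+1}}x)$.*

*(b) If $i^*\notin S$ and $\operatorname{dist}(x,W_{s,i})<\omega$, then $G_{i,S}(x)=G_{i,S}(\Pi_{W_{s,i}}x)$.*

*Proof.* (a) At both points, all coordinates outside $V_s$ have absolute value below $\omega$. So $y_t<1$ and $\pi_t=0$ for $t>sq$, and the coordinates $v_{i^*,l}$ with $l>s$ do not affect $z_{i^*}$. Outside $V_s$, formula (6) then reads only block $sq+1$ and $v_{i^*,s+1}$. Both lie in $V_{s+1}$.

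(b) Let $x^\circ=\Pi_{W_{s,i}}x$. The path $v_{i^*}$ enters only through $z$, which ignores coordinates below $1/2$. So the last sum in (6) agrees at $x$ and $x^\circ$. Blocks beyond layer $s+1$ have $y_t<1$ at both points.

For $t$ in layer $s+1$, block $t$ of $x^\circ$ is $\mu_tu_{t,i}$ for some real $\mu_t$. Block $t$ of $x$ is within $\omega$ of it, and $\langle u_{t,i},x\rangle=\langle u_{t,i},x^\circ\rangle$. Two facts hold at both points.

- If $\mu_t<1/2$, then $y_t<1$. If $\mu_t\ge1/2$, the ratio in $\kappa_{t,i}$ is at least $0.49^2/(0.49^2+0.0501)>3/4$. In that case $\kappa_{t,i}=1$ and $y_t=a_t+\delta_{t,i}$.
- If $|\mu_t|\le11$, then $a_t+\delta_{t,i}=\langle u_{t,i},x\rangle$. Otherwise $a_t+\delta_{t,i}$ has the sign of $\mu_t$ and absolute value above $8$.

The functions $\phi,\sigma_{1,5},\sigma_{2,3},\sigma_{3,4}$ are constant on each side of $[-8,8]$. Hence $\phi(a_t+\delta_{t,i})$, the first sum in (6), and all the factors $\pi_r$ agree at $x$ and $x^\circ$.

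It remains to check $\Gamma_t$ when $\pi_t\ne0$. For $t<sq$, it depends only on $V_s$. For $t=sq$, it depends only on $V_s$ and $\phi(a_{t+1}+\delta_{t+1,i})$. For $t>sq$, we have $y_t>3$, so $t$ lies in layer $s+1$ and $\kappa_{t,i}=1$. Then $\Gamma_t=\phi(a_{t+1}+\delta_{t+1,i})$ inside the layer, and $\Gamma_t=\phi(v_{i,1})$ at its last block. In every case the two values agree. □

We now hide the coordinates as in [20]. Let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns, let $R=C\sqrt M$, and define

$$r(\theta)=\big(1-\sigma_{1,4}(\|\theta\|^2/R^2)\big)\theta,\qquad f_{i,S}(\theta)=G_{i,S}\big(U^\top r(\theta)\big)+\|\theta\|^2/40.$$

The map $r$ has norm at most $2R$, first derivative $O(1)$ and second derivative $O(1/R)$. By Lemma 1, $f_{i,S}$ is $L_0$-smooth for an absolute $L_0$ and has initial gap $O(M)$. Lemma 1(b) also carries over to $f$.

For $\|\theta\|\ge R$, we have $\|\nabla f_{i,S}(\theta)\|\ge R/20-O(\sqrt M)\ge1$. For $\|\theta\|<R$, we have $U^\top\nabla f_{i,S}(\theta)=\nabla G_{i,S}(x)+x/20$ with $x=U^\top\theta$. Thus $\|\nabla f_{i,\{i\}}(\theta)\|\ge1/40$ whenever $U^\top r(\theta)$ satisfies the hypothesis of Lemma 2.

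A *staged protocol* runs a fixed sequence of stages and then outputs a point. Each stage may use all earlier results and randomness independent of $U$. There are two kinds.

- In a *training stage*, several programs run without communicating. Each adaptively evaluates one function $f_{i,S}$ with $i^*\notin S$, chosen at the start of the stage.
- In a *probe stage*, $f_{i^*,\{i^*\}}$ is evaluated on a batch of points chosen at the start of the stage.

By padding with dummy programs and evaluations, we take their numbers to be fixed. Let $Q$ be the total number of evaluations.

**Lemma 4.** *(Depth) Let $d\ge D+400(Q+1)DR^2/\omega^2$. With probability at least $0.99$, a protocol with fewer than $M/q$ stages outputs a point where $\|\nabla f_{i^*,\{i^*\}}\|\ge1/40$.*

*Proof.* Consider a modified run. In stage $s+1$, it replaces $G$ by $G\circ\Pi_{W_{s,i}}$ for a training program and by $G\circ\Pi_{V_{s+1}}$ for a probe. These answers depend on $U$ only through its restriction to the stated subspace. By induction, the results of the first $s$ stages depend on $U$ only through $U|_{V_s}$.

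Fix the independent randomness and $U|_{V_s}$. A query $\theta$ in stage $s+1$ is then a function of $U|_Y$, where $Y=W_{s,i}$ for a training program and $Y=V_s$ for a probe. The output after $s$ stages is likewise a function of $U|_Y$ with $Y=V_s$.

Given $U|_Y$, each unit vector of $Y^\perp$ is mapped to a uniform unit vector in a space of dimension at least $d-D$. Therefore

$$\mathbb E\operatorname{dist}\big(U^\top r(\theta),Y\big)^2\le\frac{4R^2D}{d-D}.$$

By Markov's inequality, all $Q+1$ distances are below $\omega$ with probability at least $0.99$. The identities of Lemma 3 hold on open sets, so they also hold for gradients. On this event, the modified and true runs therefore coincide. At the output, $|a_M|$ and $|v_{i^*,M}|$ are below $\omega$, and Lemma 2 applies. □

### C. Proofs of Theorems 2 and 3

**Scaling.** Put $\lambda=80\epsilon L_0/L$, and replace each $f$ by $\theta\mapsto(L\lambda^2/L_0)f(\theta/\lambda)$. The result is $L$-smooth. Gradients are multiplied by $80\epsilon$, so norm $1/40$ becomes $2\epsilon$. The initial gap is $O(M\epsilon^2/L)$, which is at most $\Delta$ when $M\le c_0H$ for an absolute $c_0$. We suppress this scaling below and take $d$ large enough for Lemma 4.

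*Proof of Theorem 2.* By Lemma 1(b), some $q=O(\log(2\epsilon/\rho))$ makes the functions $f_{i,S}$, $i\in S$, a clique of the collaboration graph. If $c_0H<q$, then (4) follows from $E\ge1$. Otherwise let $M$ be the largest multiple of $q$ that is at most $c_0H$. It suffices to rule out

$$\lceil T/\tau\rceil+B+E<M/q.\tag{8}$$

Take $n=300(T+1)E$ equally likely clients, and give them independent uniform labels in $\{1,\dots,K\}$. Let $S(i)$ be the set of clients with the same label as $i$, and give client $i$ the risk $f_{i,S(i)}$. Assumptions 1 and 2 hold. Let $i^*$ be the test client. We say that $\theta$ touches $j$ if $U^\top r(\theta)$ does.

We couple the real experiment with an *ideal* one that uses the same randomness. In the ideal experiment, a training client $i\ne i^*$ has risk $f_{i,S(i)\setminus\{i^*\}}$, a training session of $i^*$ returns a fixed dummy reply, and the test client has risk $f_{i^*,\{i^*\}}$.

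*Training agrees.* The $T$ real training sessions sample or touch at most $T+2TE\le3TE$ clients, and they are independent of $i^*$. With probability at least $0.99$, $i^*$ is not among these clients. By Lemma 1(c), the two training transcripts are then identical.

*Testing agrees.* The ideal experiment never uses the label of $i^*$. Its test evaluations and output touch at most $2(E+1)$ clients. With probability at least $1-2(E+1)/K\ge1/2$, none of them other than $i^*$ has the label of $i^*$. If training also agrees, Lemma 1(c) shows that the two experiments have the same output and the same gradient there.

*The ideal experiment fails.* Condition on everything except $U$. We simulate training by training stages. Suppose the first $t_0$ rounds have been simulated. Every session that returns in rounds $t_0+1,\dots,t_0+\tau$ has already been dispatched. Run these sessions in one stage, each on the messages it has been sent so far. Pass their replies to the server in order, stopping early if it multicasts or reaches round $T$. Unused sessions are run again in the next stage with their updated message sequences.

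Each stage consumes $\tau$ rounds, ends at a multicast, or finishes training. So $\lceil T/\tau\rceil+B$ stages suffice. The test client adds $E$ probe stages. By (8) and Lemma 4, the ideal output has gradient norm at least $2\epsilon$ with probability at least $0.99$.

The real success probability is thus at most $0.01+0.5+0.01<0.9$. By averaging, the same holds for some fixed $U$ and labels, which contradicts the hypothesis. □

*Proof of Theorem 3.* Use the function $f=f_{1,\{1\}}$ constructed with $n=q=1$ and $M=\lfloor c_0H\rfloor$.

First give every client the risk $f$, and let $\tau_t\equiv\tau$. Within $\tau$ consecutive rounds, no returning session depends on another. The $k$th evaluations of these sessions therefore form one probe stage. Lemma 4 forces $E(\lceil T/\tau\rceil+1)\ge M$. Since $E\le cH$, this gives $T=\Omega(\tau H/E)$.

Next take $K$ equally likely clients, each forming its own group and holding a copy of $f$ with an independent matrix $U$. With probability at least $1/2$, the test client occurs in at most $2T/K$ training sessions. Condition on such a sequence of sampled clients and on the other matrices. The algorithm is then a protocol with at most $(2T/K+1)E$ probe stages. If this number is below $M$, the overall success probability is at most $0.51$. Hence $T=\Omega(KH/E)$.

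In both instances the groups are known and $\rho=0$. □
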